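# VALUE RECURRENCES AND HANKEL RANK WITHOUT MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The low-rank Hankel hypothesis asserts that the values seen along a trajectory of a good policy form an approximately low-rank Hankel matrix. The existing theory assumes geometric mixing, does not control the noise amplification of its optimal recurrence, and bounds the rank of expected matrices only. We remove these three restrictions and prove matching lower bounds. For recurrences, we replace mixing by an *overlap time* $\tau$, whose finiteness is necessary and sufficient for the bias to vanish uniformly over rewards. With mean-squared noise amplification $e^{2L}$, $L\ge1$, the optimal order-$r$ bias decays as $\exp(-\Theta(\min\{r/\tau,(rL^2/\tau)^{1/3}\}))$. For individual trajectories, we need no assumption on the dynamics. With high probability, a long trajectory whose values reach a fraction $\alpha$ of the largest possible value has normalized effective rank $O((1-\gamma)/(\alpha\delta))$ at tolerance $\delta$. We also determine the worst-case approximation error of sampled Hankel matrices up to constants. Its decay in the rank is polynomial, even under geometric mixing.

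## 1 INTRODUCTION

Sample-efficient reinforcement learning (RL) relies on structure, and low rank is among its most useful forms. It is usually sought across states and actions (Jin et al., 2020; Shah et al., 2020). Anonymous (2027) proposed to seek it across time. Their *low-rank Hankel hypothesis* states that value sequences of high-performing policies have low effective Hankel rank. They support it experimentally and use it to regularize critics with learned linear recurrences.

Their main theoretical result (Theorem 4.2 there) treats finite chains that mix at a geometric rate $\rho$. It gives an order-$r$ value recurrence with conditional bias $O(\rho^{r-1})$, and the same analysis bounds the rank of the expected Hankel matrix. Three gaps remain. The bias bound is uninformative below the mixing scale. The noise bound involves an uncontrolled function of the optimal coefficients. Finally, the hypothesis concerns sampled matrices, which can behave very differently from their expectation. Those authors list nonmixing dynamics and individual noisy trajectories as open problems.

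In this work, we close the three gaps. Small recurrence bias requires only that the chain lose track of *how many steps it has taken*; it need not forget where it started. Low effective rank along a trajectory follows from the Bellman equation alone.

**Contributions.** Our results are as follows.

(i) *The optimal bias–noise trade-off.* We construct value recurrences with any prescribed noise amplification under a condition weaker than mixing. The bias exponent is optimal up to absolute constants, and the condition is necessary (§ 4.2, Theorem 4.1).

(ii) *Expected Hankel rank without mixing.* An expected Hankel matrix with $m$ rows has rank-$k$ error $\exp(-\Omega(k^2/(\tau m)))$. This exponent is also optimal (§ 4.3, Theorem 4.2).

(iii) *The hypothesis on individual trajectories.* We prove a high-probability effective-rank bound for arbitrary dynamics. It extends to changing policies and to critics with bounded Bellman error (§ 5.1, Theorem 5.1 and Corollary 5.2).

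(iv) *Limits of the hypothesis.* We determine the worst-case sampled error as a function of the rank, the discount, and the mixing rate. For long stationary trajectories, we find the exact leading constant as $\gamma\to1$ (§ 5.2, Theorems 5.3 and 5.4).

## 2 RELATED WORK

**Recurrences and polynomial preconditioning.** A recurrence with small bias corresponds to a monic polynomial that nearly annihilates the transition operator. Halmos (1971) related the asymptotic rate in this problem to the capacity of the spectrum. Marsden & Hazan (2025; 2026) use Chebyshev and Faber polynomials to predict marginally stable linear systems under angular restrictions on the spectrum. They obtain exponential decay without a spectral gap, and they point out the competing cost of large coefficients. We determine the optimal form of this trade-off for Markov kernels, with no diagonalizability or sector assumption.

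**Zero–two laws.** Overlap between two powers of a Markov operator forces differences of high powers to vanish (Ornstein & Sucheston, 1970; Foguel, 1971). Katznelson & Tzafriri (1986) gave the spectral counterpart, and Batty & Seifert (2022) survey decay rates. Lemma A.1 is Foguel's argument with explicit constants, and the necessity part of Theorem 4.1 is a short consequence of this theory. We use these results as tools.

**Polynomials on arcs.** The exponent $1/3$ also arises in mean-based trace reconstruction (De et al., 2017; Nazarov & Peres, 2017). There it comes from comparing a short arc of the unit circle with a tangent circle, using estimates of Borwein & Erdélyi (1997). Our recurrence lower bound borrows this comparison. We carry it out in $L^2$, which avoids polynomial losses.

**Hankel spectra.** Positive semidefinite Hankel matrices have rapidly decaying singular values (Beckermann & Townsend, 2017; Kapralov et al., 2025). Value Hankel matrices need not be positive semidefinite. Limiting spectra are known for independent entries (Bryc et al., 2006) and some dependent entries (Maurya, 2023). Our rank bounds hold at finite size, and Theorem 5.1 requires no stationarity. Their dependence on the horizon reflects the total-variance principle familiar from sample-complexity analysis (Azar et al., 2013).

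## 3 PRELIMINARIES

**Policy-induced dynamics.** A stationary policy induces a Markov kernel $P$ on a standard Borel state space and an expected reward $R$ with $\|R\|_\infty\le r_{\max}$. For $\gamma\in(0,1)$, its value function solves $V=R+\gamma PV$. Hence $\|V\|_\infty\le r_{\max}/(1-\gamma)$ and

$$(P-I)V=(1-\gamma)PV-R,\qquad \|(P-I)V\|_\infty\le2r_{\max}.\tag{1}$$

The chain is *$(C,\rho)$-mixing* if it has a stationary distribution $\nu$ with $\sup_s\|P^t(s,\cdot)-\nu\|_{\rm TV}\le C\rho^t$ for all $t\ge0$. In that case $\|P^jR-\nu R\|_\infty\le2Cr_{\max}\rho^j$. Summing the Bellman series and then using Eq. (1) gives

$$\|P^jV-\nu V\|_\infty\le\frac{2Cr_{\max}}{1-\gamma\rho}\rho^j,\qquad \|P^j(P-I)V\|_\infty\le2C(1+\rho)r_{\max}\rho^j.\tag{2}$$

We assume mixing or stationarity only where stated.

**Value recurrences.** Let $q_t=V(s_t)$. For $c\in\mathbb R^r$, put $p_c(z)=z^r-\sum_{i=1}^rc_iz^{r-i}$. The residual, conditional bias, and noise are

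$$\epsilon_t=q_{t+r}-\sum_{i=1}^rc_iq_{t+r-i},\qquad b_r(c)=p_c(P)V,\qquad \xi_t=\epsilon_t-b_r(c)(s_t).$$

Then $\mathbb E[\xi_t\mid s_t]=0$, and in stationarity $\mathbb E\epsilon_t^2=\|b_r(c)\|_\nu^2+\mathbb E\xi_t^2$. Let $c^\star$ minimize $\|b_r(c)\|_\nu$ subject to $\mathbf 1^\top c=1$. For finite mixing chains, Anonymous (2027, Theorem 4.2) proves

$$\|b_r(c^\star)\|_\nu\le\frac{2C(1+\rho)r_{\max}}{1-\gamma\rho}\rho^{r-1},\qquad \mathbb E\xi_t^2\le W(c^\star)^2\,\mathbb E(q_{t+1}-q_t)^2,\tag{3}$$

where $W(c)=\sum_{j=0}^{r-1}|\sum_{i>j}c_i|$. No bound on $W(c^\star)$ is given.

**Hankel matrices.** Throughout, $m\le n$ and $H=(q_{i+j})_{0\le i<m,\,0\le j<n}$. The mean-squared rank-$k$ error and the normalized effective rank are

$$\mathcal E_k(H)=\frac1{mn}\min_{\operatorname{rank}A\le k}\|H-A\|_{\rm F}^2,\qquad \kappa_\delta(H)=\frac1m\min\{k:\mathcal E_k(H)\le\delta\,\mathcal E_0(H)\}.$$

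The second quantity is the statistic reported by Anonymous (2027).

**Notation.** We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. For kernels, $\|\cdot\|$ is the operator norm on bounded measurable functions. Integrals over the unit circle $\mathbb T$ use normalized arc length.

## 4 VALUE RECURRENCES WITHOUT MIXING

### 4.1 Overlap time

We say that $P$ has *overlap time* $\tau$ if there are integers $1\le N\le\ell$ and a number $\eta\in(0,1]$ such that

$$\sup_s\|P^\ell(s,\cdot)-P^{\ell-N}(s,\cdot)\|_{\rm TV}\le1-\eta,\qquad \ell/\eta\le\tau.\tag{4}$$

Both distributions start from the same state, so no communication between states is required.

A mixing chain satisfies Eq. (4) with $N=1$ and $\tau=2\ell$ as soon as $4C\rho^{\ell-1}\le1$. A chain that stays in place with probability at least $\eta$ has overlap time $1/\eta$, even if it is transient or reducible. Deterministic motion of period $N$ has overlap time $N$. Every finite chain has a finite overlap time, because its powers have a convergent subsequence.

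### 4.2 The optimal trade-off between bias and noise

The trade-off is described by the function

$$\Phi(x,L)=\min\{x,\,(xL^2)^{1/3}\}.$$

**Theorem 4.1** (Optimal noisy value recurrences)**.** *Let $r\ge1$ and $\gamma\in(0,1)$.*

(i) *Suppose $P$ has overlap time $\tau$, and let $L>0$. There is $c\in\mathbb R^r$ with $\mathbf 1^\top c=1$, depending only on $(r,L,\tau,N)$, such that*

$$\|b_r(c)\|_\infty\le2r_{\max}2^{-K},\qquad K=\Big\lfloor\tfrac1{18}\Phi\big(\tfrac{r-1}\tau,L\big)\Big\rfloor.\tag{5}$$

*On every trajectory and for every $T\ge r$,*

$$\sum_{t=0}^{T-r}\epsilon_t^2\le e^{2L}\sum_{t=0}^{T-1}(q_{t+1}-q_t)^2.\tag{6}$$

*If the chain is stationary, then*

$$\mathbb E\xi_t^2\le e^{2L}\,\mathbb E(q_{t+1}-q_t)^2.\tag{7}$$

(ii) *For every $\tau\ge2$, there are a finite, irreducible, aperiodic stationary chain with overlap time $\tau$ and a reward bounded by $r_{\max}$ with the following property. For all $L\ge1$, every $c\in\mathbb R^r$ satisfying Eq. (7) has*

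$$\|b_r(c)\|_\nu\ge\tfrac12r_{\max}\,e^{-23\,\Phi(r/\tau,L)}.$$

(iii) *If $P$ has no finite overlap time, then $\sup_{\|R\|_\infty\le r_{\max}}\|b_r(c)\|_\infty\ge r_{\max}$ for every $c\in\mathbb R^r$.*

With constant noise amplification, the optimal bias is therefore a stretched exponential in $r/\tau$ with exponent $1/3$. In the worst case, exponentially small bias requires exponentially large noise. The coefficients in part (i) come from repeatedly subtracting a truncated exponential moving average. They do not depend on the reward or the discount. Proofs are in Appendix A.

**Comparison with the mixing bound.** Taking $L$ large shows that, for any stationary $\nu$,

$$\|b_r(c^\star)\|_\nu\le2r_{\max}\,2^{-\lfloor(r-1)/(18\tau)\rfloor}.$$

Consider a cycle of $S$ states on which the agent advances with probability $1/2$ and otherwise stays. Here $\rho\ge\cos(\pi/S)$, so Eq. (3) begins to decay only when $r$ is of order $S^2$. The overlap time is $2$ for every $S$.

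When mixing does hold, the two mechanisms multiply. Appending $j$ zeros to the coefficients in part (i) preserves the noise bounds and gives

$$\|b_{r+j}(c,0,\dots,0)\|_\infty\le2C(1+\rho)r_{\max}\,2^{-K}\rho^j.\tag{8}$$

The case $r=1$ recovers the bias bound of Eq. (3) without the factor $1/(1-\gamma\rho)$. The optimizer $c^\star$ inherits all our bias bounds in $L^2(\nu)$. The noise bounds concern our explicit coefficients; by part (ii), $c^\star$ can have exponentially large noise.

### 4.3 Expected Hankel rank

Let $\overline H=\mathbb E[H\mid s_0]$, and let $B=(\sup V-\inf V)/2$.

**Theorem 4.2** (Expected Hankel rank under overlap)**.**

(i) *If $P$ has overlap time $\tau$, then for $1\le k<m$,*

$$\mathcal E_k(\overline H)^{1/2}\le B\,2^{-\lfloor k^2/(1200\,\tau m)\rfloor}.$$

(ii) *Let $\tau\ge2$, $1\le k\le m/9$, and $n=m$. Some finite, irreducible, aperiodic chain with overlap time $\tau$ admits a reward and an initial state for which*

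$$\mathcal E_k(\overline H)^{1/2}\ge\frac{B}{\sqrt{4k+2}}\,e^{-320\,k^2/(\tau m)}>0.$$

Thus rank $O(\sqrt{\tau m\log(2/\varepsilon)})$ suffices for error $\varepsilon B$, however slowly the chain mixes. For rapidly mixing chains, the $O(\rho^{k-1})$ bound of Anonymous (2027, Eq. (16)) can be smaller. The proof is in Appendix B.

**State-action values.** All our upper bounds apply to $Q^\pi$ through the chain $(s_t,a_t)$. After $j+1$ steps from $(s,a)$, this chain has state marginal $p(\cdot\mid s,a)P^j$, where $p$ is the environment kernel, and its action is drawn from the policy. It therefore satisfies Eq. (4) with $(\ell+1,N,\eta)$ and has overlap time $2\tau$. The lower bounds apply to $Q^\pi$ by taking a single action.

## 5 HANKEL RANK ALONG INDIVIDUAL TRAJECTORIES

### 5.1 A bound for arbitrary dynamics

A value sequence can jump by an amount of order $r_{\max}/(1-\gamma)$ in one step. However, it is bounded, and by Eq. (1) its conditional drift is at most $2r_{\max}$. These two facts limit its total fluctuation.

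**Theorem 5.1** (Sampled Hankel rank)**.** *Let $(q_t)$ be any real process adapted to a filtration $(\mathcal F_t)$. Suppose that, for constants $v,B,D$,*

$$|q_t-v|\le B,\qquad|\mathbb E[q_{t+1}\mid\mathcal F_t]-q_t|\le D.$$

*For $1\le k<m$ and $x>0$, with probability at least $1-e^{-x}$,*

$$\mathcal E_k(H)\le\frac mk\Bigg(\frac{2D}{mn}\sum_{i,j}|H_{ij}-v|+\frac{(1+8x)B^2}n\Bigg).\tag{9}$$

*Moreover, $\mathbb E\,\mathcal E_k(H)\le(m/k)(2DB+B^2/n)$.*

The right-hand side of Eq. (9) depends on the realized values. This yields a relative error bound on the same trajectory.

**Corollary 5.2** (The low-rank Hankel hypothesis)**.** *Let $q_t=V(s_t)$, with arbitrary dynamics and initial distribution. Fix $\alpha,\delta\in(0,1]$ and $x>0$. With probability at least $1-e^{-x}$,*

$$\frac{\|H\|_{\rm F}}{\sqrt{mn}}\ge\frac{\alpha\,r_{\max}}{1-\gamma}\quad\Longrightarrow\quad\kappa_\delta(H)\le\frac{4(1-\gamma)}{\alpha\delta}+\frac{1+8x}{\alpha^2\delta n}+\frac1m.$$

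For nonnegative rewards, $\alpha$ measures performance relative to the largest possible value. The guaranteed rank thus decreases as performance increases.

**Learned critics and changing policies.** Theorem 5.1 does not use the Markov property. Let $q_t=Q_{\theta_t}(s_t,a_t)$, where both the critic and the policy may depend on the history. Suppose that $|q_t|\le r_{\max}/(1-\gamma)$ and

$$|q_t-R_t-\gamma\,\mathbb E[q_{t+1}\mid\mathcal F_t]|\le\varepsilon,$$

where $R_t$ is the expected reward at time $t$ and $|R_t|\le r_{\max}$. The computation in Eq. (1) shows that the theorem applies with $D=2r_{\max}+\varepsilon$.

### 5.2 Optimality and scope

The dependence on $1/k$ cannot be improved, even by assuming mixing. In the next statement, $\rho=1$ means that the chain is unrestricted.

**Theorem 5.3** (Worst-case sampled error)**.** *Let $C\ge1$, $\rho\in(0,1]$, and $h=1/(1-\gamma\rho)$. If $k\ge1$, $17k\le m\le n$, and $n\ge h$, then*

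$$\frac1{12400}\ \le\ \frac{\sup\mathbb E\,\mathcal E_k(H)}{r_{\max}^2\,h\min\{h,m/k\}}\ \le\ 12C^2.$$

*The supremum is over $(C,\rho)$-mixing chains, rewards bounded by $r_{\max}$, and initial distributions. A single stationary two-state chain gives the lower bound for all admissible $k,m,n$.*

The exponential decay for expected matrices therefore has no analogue for sampled ones. For this two-state chain, a fixed small tolerance requires rank proportional to $m$.

In stationarity we can identify the leading constant. Write $\omega_j=2\sin(\pi j/(2m))$ and

$$A_{m,k}=\frac1m\sum_{j=k}^{m-1}\omega_j^{-2}\ \le\ \frac1{2\pi}\cot\frac{\pi(k-1/2)}{2m}.\tag{10}$$

**Theorem 5.4** (Sharp constant)**.** *Suppose the chain is stationary with distribution $\nu$, and let $\sigma_R^2=\operatorname{Var}_\nu(R)$. For $1\le k<m$,*

$$\mathbb E(q_{t+1}-q_t)^2\le\frac{\sigma_R^2}{2\gamma(1-\gamma)},\qquad \mathbb E\,\mathcal E_k(H)\le\sigma_R^2\Bigg(\sqrt{\frac{A_{m,k}}{2\gamma(1-\gamma)}}+\frac1{\gamma\omega_k}\Bigg)^2.\tag{11}$$

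*A family of two-state chains with $\sigma_R=r_{\max}$ satisfies, for all such $m$ and $k$,*

$$\lim_{\gamma\to1}\lim_{n\to\infty}(1-\gamma)\,\mathbb E\,\mathcal E_k(H)=\tfrac12\sigma_R^2A_{m,k}.$$

The first inequality turns Eq. (7) into an absolute noise bound. The second is informative at practical sizes. For $\gamma=0.99$, $m=500$, and $k=150$, it gives $\mathbb E\,\mathcal E_k(H)\le26\sigma_R^2$, while $\mathbb E\,\mathcal E_0(H)\ge10^4(\nu R)^2$. Rank $0.3m$ then retains $99.9\%$ of the expected energy whenever $\sigma_R\le0.6|\nu R|$. Proofs for this section are in Appendix C.

## 6 CONCLUSION

Neither value recurrences nor low Hankel rank require mixing. Overlap characterizes when the recurrence bias can vanish uniformly over rewards, and it determines the worst-case price in noise. Along sampled trajectories, the Bellman equation alone gives a rank bound, and a two-state chain shows that its rate is optimal.

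These are worst-case results, and we have not optimized the numerical constants outside Theorem 5.4. They do not explain the ranks of one to four reported for some continuous-control critics. Corollary 5.2 depends on the reward offset, as does the uncentred statistic $\kappa_\delta$ itself. Whether recurrence regularization provably improves sample efficiency remains open.

## REFERENCES

N. Ahmed, T. Natarajan, and K. R. Rao. Discrete cosine transform. *IEEE Transactions on Computers*, 1974.

Anonymous. The low-rank Hankel hypothesis in reinforcement learning. Submitted to ICLR, 2027.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

C. Batty and D. Seifert. Some developments around the Katznelson–Tzafriri theorem. arXiv:2204.13411, 2022.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 2017.

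P. Borwein and T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana University Mathematics Journal*, 1997.

W. Bryc, A. Dembo, and T. Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. *Annals of Probability*, 2006.

A. De, R. O'Donnell, and R. A. Servedio. Optimal mean-based algorithms for trace reconstruction. In *STOC*, 2017.

S. R. Foguel. On the "zero-two" law. *Israel Journal of Mathematics*, 1971.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

P. R. Halmos. Capacity in Banach algebras. *Indiana University Mathematics Journal*, 1971.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. In *COLT*, 2020.

M. Kapralov, C. Musco, and K. Sheth. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418, 2025.

Y. Katznelson and L. Tzafriri. On power bounded operators. *Journal of Functional Analysis*, 1986.

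A. Marsden and E. Hazan. Universal sequence preconditioning. arXiv:2502.06545, 2025.

A. Marsden and E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.

S. N. Maurya. Limiting spectral distribution of Toeplitz and Hankel matrices with dependent entries. arXiv:2306.15533, 2023.

F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In *STOC*, 2017.

D. Ornstein and L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Annals of Mathematical Statistics*, 1970.

H. H. Schaefer. *Banach Lattices and Positive Operators*. Springer, 1974.

D. Shah, D. Song, Z. Xu, and Y. Yang. Sample efficient reinforcement learning via low-rank matrix estimation. In *NeurIPS*, 2020.

J. H. Shapiro. *Composition Operators and Classical Function Theory*. Springer, 1993.

## A OVERLAP AND VALUE RECURRENCES

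We first convert overlap into decay of $P^t(P^N-I)$, following Foguel's splitting argument. We then build a polynomial that halves the bias at a small cost in noise.

**Lemma A.1** (Quantitative zero–two law)**.** *Under Eq. (4), $\|P^t(P^N-I)\|\le2\sqrt{\tau/(t+1)}$ for every integer $t\ge0$.*

*Proof.* Take the minimum of the measures $P^\ell(s,\cdot)$ and $P^{\ell-N}(s,\cdot)$, and scale it down to mass $\eta$. This defines a kernel $G$, which is measurable because the state space is standard Borel. We have $P^\ell\ge G$ and $P^\ell=P^{\ell-N}P^N\ge GP^N$. With $U=(I+P^N)/2$, it follows that $P^\ell=GU+E$ for a nonnegative kernel $E$ of mass $1-\eta$.

We claim that $P^{d\ell}=\sum_{j=0}^dG_{d,j}U^j$, where $G_{d,j}\ge0$ has constant mass $\binom dj\eta^j(1-\eta)^{d-j}$. This is clear for $d=0$. Since $U$ commutes with $P$,

$$P^{(d+1)\ell}=\sum_jG_{d,j}P^\ell U^j=\sum_jG_{d,j}(GU+E)U^j,$$

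which gives the induction step.

By unimodality of the binomial coefficients,

$$\|U^j(P^N-I)\|\le2^{-j}\sum_i\Big|\binom j{i-1}-\binom ji\Big|=2^{1-j}\binom j{\lfloor j/2\rfloor}\le\frac2{\sqrt{j+1}}.$$

For $J\sim\operatorname{Bin}(d,\eta)$, we have $\mathbb E(J+1)^{-1}=(1-(1-\eta)^{d+1})/((d+1)\eta)$. Jensen's inequality yields

$$\|P^{d\ell}(P^N-I)\|\le2\,\mathbb E(J+1)^{-1/2}\le2/\sqrt{(d+1)\eta}.$$

Take $d=\lfloor t/\ell\rfloor$, and use $\|P\|=1$ and $(d+1)\ell\ge t+1$. □

**Lemma A.2** (A bias-halving polynomial)**.** *Under Eq. (4), for each $\theta\in(0,1]$ there is a real monic polynomial $f$, depending only on $(\theta,\tau,N)$, with*

$$\deg f\le18\tau/\theta^2,\qquad\|f(P)\|\le1/2,\qquad\max_{\mathbb T}|f|\le e^{2\theta}.$$

*Proof.* Set $a=1-\theta$, $M=\lceil\theta^{-2}\rceil$, $t=\lfloor16\tau/\theta^2\rfloor$, and

$$f(z)=z^t(z^N-1)\sum_{i=0}^{M-1}a^iz^{N(M-1-i)},$$

with $a^0=1$. Since $N\le\tau$, the degree is $t+NM\le18\tau/\theta^2$. Lemma A.1 gives $\|f(P)\|\le2\theta^{-1}\sqrt{\tau/(t+1)}\le1/2$. For $z\in\mathbb T$ and $w=z^{-N}$,

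$$|f(z)|=\frac{|1-w|}{|1-aw|}\,|1-(aw)^M|\le\frac2{1+a}(1+a^M).$$

Finally, $2/(1+a)\le1+\theta$ and $a^M\le e^{-1/\theta}\le\theta$. □

*Proof of Theorem 4.1. Part (i).* If $K=0$, let $u(z)=z^{r-1}$. Otherwise, apply Lemma A.2 with $\theta=\min\{1,L/(2K)\}$. The definition of $K$ ensures that

$$K\deg f\le\max\{18K\tau,\ 72K^3\tau/L^2\}\le r-1,$$

so we may set $u(z)=z^{r-1-K\deg f}f(z)^K$. In both cases, $u$ is monic of degree $r-1$, with $\|u(P)\|\le2^{-K}$ and $\max_{\mathbb T}|u|\le e^L$.

Define $c$ by $p_c(z)=(z-1)u(z)$. Then $\mathbf 1^\top c=1$ and $b_r(c)=u(P)(P-I)V$, so Eq. (1) proves Eq. (5). Writing $u(z)=\sum_iu_iz^i$, we have

$$\epsilon_t=\sum_{i=0}^{r-1}u_i\,(q_{t+i+1}-q_{t+i}).$$

Extend the first $T$ increments by zero and apply Parseval's identity to obtain Eq. (6). In stationarity, take expectations, divide by $T$, and let $T\to\infty$. Since $\mathbb E\xi_t^2\le\mathbb E\epsilon_t^2$, this proves Eq. (7). Appending $j$ zeros replaces $u$ by $z^ju$, so Eq. (8) follows from Eq. (2).

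*Part (ii). Step 1: construct the chain.* By scaling, assume $r_{\max}=2$. Put $\eta=1/\tau\le1/2$ and $x=r/\tau$. Let $S$ be the shift operator on the cycle of length $2^{r+1}$, and let $P=\eta I+(1-\eta)S$. This chain is irreducible and aperiodic, with uniform $\nu$. It satisfies Eq. (4) with $\ell=N=1$.

Let $V$ be a $\pm1$ de Bruijn sequence on the cycle, so each sign pattern of length $r+1$ occurs exactly once. Then $V,SV,\dots,S^rV$ are orthonormal in $L^2(\nu)$. The reward $R=(I-\gamma P)V$ is bounded by $2$ and has value function $V$.

Fix $c$ satisfying Eq. (7), and write $p=p_c$ and $b=\|b_r(c)\|_\nu$. We must show that $b\ge e^{-23\Phi(x,L)}$, so assume $b\le1$.

*Step 2: bound $p$ on the whole circle.* Orthonormality gives $\mathbb E[q_tq_{t+j}]=\eta^j$ for $0\le j\le r$. Therefore

$$\mathbb E\epsilon_t^2=\int_{\mathbb T}|p(z)|^2\frac{1-\eta^2}{|1-\eta z|^2}\ge\frac13\int_{\mathbb T}|p|^2.$$

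Also $\mathbb E(q_{t+1}-q_t)^2\le2$, so $\mathbb E\epsilon_t^2\le1+2e^{2L}$. Hence $\int_{\mathbb T}|p|^2\le9e^{2L}$.

*Step 3: bound $p$ on an arc.* Define

$$F(\zeta)=\zeta^rp\Big(\eta+\frac{1-\eta}\zeta\Big),\qquad\varphi(w)=\frac{(1-\eta)w}{1-\eta w}.$$

The function $F$ is a polynomial, and orthonormality gives $\int_{\mathbb T}|F|^2=b^2$. Littlewood's subordination theorem (Shapiro, 1993, Chapter 1) states that $\|F\circ\varphi\|_{H^2}\le\|F\|_{H^2}$ for every holomorphic self-map $\varphi$ of the unit disc that fixes $0$. Our $\varphi$ is such a map, and $F(\varphi(w))=\varphi(w)^rp(1/w)$. Moreover,

$$|\varphi(e^{i\theta})|^{-2}=1+\frac{2\eta(1-\cos\theta)}{(1-\eta)^2}\le e^{4\eta\theta^2}.$$

For $0<s\le1$, the arc $I_s=\{e^{i\theta}:|\theta|\le\pi s\}$ thus satisfies $\int_{I_s}|p|^2\le b^2e^{40xs^2}$.

*Step 4: combine the bounds.* Since $p$ is monic, Jensen's formula gives $\int_{\mathbb T}\log|p|^2\ge0$. Taking $s=1$ shows that $\log b^2\ge-40x$, which settles the case $L\ge x$.

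For $s<1$, concavity of the logarithm on $I_s$ and on its complement gives

$$0\le s\log\frac{b^2e^{40xs^2}}s+(1-s)\log\frac{9e^{2L}}{1-s}\le s\log b^2+40xs^3+2L+\log18.$$

Since $L\ge1$, we obtain $\log b^2\ge-40xs^2-5L/s$. If $L<x$, choose $s=(L/x)^{1/3}$. Then $\log b^2\ge-45(xL^2)^{1/3}$, as required.

*Part (iii).* We use two classical results.

- If a positive contraction on a complex Banach lattice has spectral radius one, the part of its spectrum on $\mathbb T$ is closed under integer powers. This is Lotz's theorem (Schaefer, 1974, § V.4).
- If a contraction $X$ on a complex Banach space has no spectrum on $\mathbb T\setminus\{1\}$, then $\|X^{j+1}-X^j\|\to0$ (Katznelson & Tzafriri, 1986).

Regard $P$ as an operator on bounded complex measurable functions. Suppose its spectrum omits a point of $\mathbb T$, and hence an arc. By the first result, its spectral points on $\mathbb T$ are roots of unity of bounded order. The second result then applies to $X=P^N$ for some $N$. This gives Eq. (4), contrary to the assumption.

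The spectrum therefore contains $\mathbb T$. By the spectral mapping theorem,

$$\|p_c(P)(I-\gamma P)^{-1}\|\ge\max_{z\in\mathbb T}\frac{|p_c(z)|}{|1-\gamma z|}\ge1.$$

The last inequality holds because $\int_{\mathbb T}\log|p_c|\ge0=\int_{\mathbb T}\log|1-\gamma z|$. The operator is a real signed kernel, so it has the same norm on real functions. It maps $R$ to $b_r(c)$, which proves the claim. □

## B EXPECTED HANKEL RANK

The upper bound uses piecewise polynomial approximation on blocks of increasing length. The lower bound uses damped Fourier modes.

*Proof of Theorem 4.2. Part (i).* Let $K=\lfloor k^2/(1200\tau m)\rfloor$. If $K=0$, a constant matrix has entrywise error at most $B$. Assume $K\ge1$, and write $\Delta=P^N-I$.

*Step 1: approximate one block of rows.* Lemma A.1 gives

$$\|P^t\Delta^K\|\le\|P^{\lfloor t/K\rfloor}\Delta\|^K\le\Big(\frac{4\tau K}{t+1}\Big)^{K/2}.$$

Newton's formula reads

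$$P^{Ni}=\sum_{d<K}\binom id\Delta^d+\Delta^K\sum_{l=0}^{i-K}\binom{i-1-l}{K-1}P^{Nl}.$$

The coefficients in the last sum add up to $\binom iK$.

For $0\le a<N$, the entry of $\overline H$ in row $t+a+Ni$ and column $j$ is $(P^{t+a+j}P^{Ni}V)(s_0)$. Replace $P^{Ni}$ by the first sum. For fixed $t$, the resulting rows lie in the span of $NK$ vectors, indexed by $(a,d)$. The error is zero if $i<K$. Set $w_t=\sqrt{K(t+1)/\tau}/(4e)$. Since $\Delta$ annihilates constants, the error for $K\le i\le w_t$ is at most

$$\Big(\frac{ew_t}K\Big)^K\Big(\frac{4\tau K}{t+1}\Big)^{K/2}B=2^{-K}B.$$

So the $N\max\{K,\lfloor w_t\rfloor+1\}$ rows starting at $t$ have a rank-$NK$ approximation with entrywise error at most $2^{-K}B$.

*Step 2: count the blocks.* Cover the rows by consecutive blocks of this kind, starting at $0=t_0<t_1<\cdots$. Put $y_l=t_l+1$ and $\beta=N\sqrt{K/\tau}/(4e)$. Since $N\le\tau$, we have $y_1\ge NK\ge\beta^2$. For $l\ge1$,

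$$y_{l+1}\ge y_l+\beta\sqrt{y_l}\ge(\sqrt{y_l}+\beta/3)^2.$$

Hence $\sqrt{y_l}\ge l\beta/3$, and at most $1+3\sqrt m/\beta$ blocks are needed. Using $N\le\tau$ and $K\tau\le m$, the total rank is at most

$$NK+12e\sqrt{K\tau m}\le34\sqrt{K\tau m}\le k.$$

*Part (ii).* Assume $r_{\max}=2$. Take $P=\eta I+(1-\eta)S$ on the cycle $\{0,\dots,2m-1\}$, with $\eta=1/\tau$ and $s_0=0$. Put $\theta=2\pi k/m$ and $u=2\eta\theta^2\le1/2$. For $|j|\le k$, define

$$z_j=(1-u)e^{2\pi ij/m},\qquad\zeta_j=\frac{z_j-\eta}{1-\eta}.$$

Then $|z_j-\eta|^2\le(1-\eta-u)^2+\eta\theta^2\le(1-\eta)^2$, so $|\zeta_j|\le1$. The function $V(s)=(2k+1)^{-1}\sum_j\zeta_j^s$ is real and bounded by one. It is the value function of $R=(I-\gamma P)V$, and $B\le1$.

For $t\le2m-2$, the binomial theorem gives $(P^tV)(0)=(2k+1)^{-1}\sum_jz_j^t$. Thus

$$\overline H=(2k+1)^{-1}\Lambda FF^\top\Lambda,$$

where $\Lambda=\operatorname{diag}((1-u)^l)_{l<m}$ and $F=(e^{2\pi ilj/m})_{l<m,\,|j|\le k}$. The matrix $FF^\top$ has $2k+1$ singular values equal to $m$. Consequently,

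$$\mathcal E_k(\overline H)\ge\frac{k+1}{(2k+1)^2}(1-u)^{4m}\ge\frac{e^{-8um}}{4k+2}.$$

Since $4um=32\pi^2k^2/(\tau m)$, the bound follows. It also shows that $\overline H$ is nonconstant, so $B>0$. □

## C SAMPLED HANKEL RANK

### C.1 The trajectory-wise bound

We compare pairs of rows using an exponential supermartingale, in the manner of Freedman (1975), and then average over blocks.

*Proof of Theorem 5.1.* Partition the rows $H_i$ into at most $k$ intervals of length at most $\lceil m/k\rceil$. Let $A$ replace each row by the mean of its interval, so that $\operatorname{rank}A\le k$. Adding a constant to $q$ leaves $H-A$ unchanged. We may therefore assume $v=0$, and also $B>0$. Set $\lambda=1/(16B^2)$.

*Step 1: one increment.* For a lag $j\ge1$, let $y=q_{t+j}-q_t$ and $u=-4\lambda q_ty$. Then $|u|\le1/2$, $u^2\le\lambda y^2$, and $|\mathbb E[y\mid\mathcal F_t]|\le jD$. Since $q_{t+j}^2-q_t^2=y^2+2q_ty$,

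$$\exp\big(\lambda[y^2-2(q_{t+j}^2-q_t^2)]\big)=e^{u-\lambda y^2}\le e^{u-u^2}\le1+u.$$

The conditional mean of $1+u$ is at most $\exp(4\lambda jD|q_t|)$. Hence

$$Z_{t,j}=(q_{t+j}-q_t)^2-2(q_{t+j}^2-q_t^2)-4jD|q_t|$$

is $\mathcal F_{t+j}$-measurable and satisfies $\mathbb E[e^{\lambda Z_{t,j}}\mid\mathcal F_t]\le1$.

*Step 2: one pair of rows.* Fix $i<i'$ and put $j=i'-i$. Split $\{i,\dots,i+n-1\}$ into its $j$ residue classes modulo $j$. On each class, successive conditioning gives $\mathbb E\exp(\lambda\sum_tZ_{t,j})\le1$, and $\sum_t(q_{t+j}^2-q_t^2)$ telescopes to at most $B^2$. Averaging over the classes and using convexity of the exponential, we find that

$$Y_{ii'}=\frac{\|H_{i'}-H_i\|_2^2}{i'-i}-4D\|H_i\|_1-2B^2\qquad\text{satisfies}\qquad\mathbb Ee^{\lambda Y_{ii'}}\le1.$$

*Step 3: all rows.* For $i<i'$ in the same interval $I$, let $w_{ii'}=(i'-i)/|I|$. For each $i$, we have $\sum_{i'}w_{ii'}\le(|I|-1)/2\le m/(2k)$. The total weight $\Omega$ therefore lies in $(0,m^2/(2k)]$. By convexity again, $Y=\Omega^{-1}\sum w_{ii'}Y_{ii'}$ satisfies $\mathbb Ee^{\lambda Y}\le1$. The pairwise formula for the variance gives

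$$\|H-A\|_{\rm F}^2=\sum_I\frac1{|I|}\sum_{\substack{i,i'\in I\\ i<i'}}\|H_{i'}-H_i\|_2^2\le\frac{2Dm}k\sum_{i,j}|H_{ij}|+\Omega\,(2B^2+Y).$$

By Markov's inequality, $Y\le16B^2x$ with probability at least $1-e^{-x}$. By Jensen's inequality, $\mathbb EY\le0$. Dividing by $mn$ proves both claims. □

*Proof of Corollary 5.2.* Let $k$ be the ceiling of $m$ times the sum of the first two terms in the claimed bound. There is nothing to prove if $k\ge m$. Otherwise, apply Eq. (9) with $v=0$, $B=r_{\max}/(1-\gamma)$, and $D=2r_{\max}$. The mean absolute entry of $H$ is at most $\mathcal E_0(H)^{1/2}$. Whenever $\mathcal E_0(H)^{1/2}\ge\alpha B$, Eq. (9) therefore implies

$$\frac{\mathcal E_k(H)}{\mathcal E_0(H)}\le\frac mk\Big(\frac{4(1-\gamma)}\alpha+\frac{1+8x}{\alpha^2n}\Big)\le\delta.\qquad\square$$

### C.2 The worst-case rate

For $\lambda\in(0,1)$, the *two-state chain with parameter $\lambda$* is the stationary chain on $\{-1,1\}$ with $\mathbb E[s_{t+1}\mid s_t]=\lambda s_t$. It is $(1/2,\lambda)$-mixing. The reward $R(s)=r_{\max}s$ has value $V(s)=r_{\max}s/(1-\gamma\lambda)$.

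**Lemma C.1** (Hankel tail of a two-state chain)**.** *Let $X=(s_{i+j})$ be the $m\times n$ Hankel matrix of this chain, and let $g=1-\lambda$. If $k\ge1$, $17k\le m\le n$, and $gn\ge1$, then $\mathbb E\,\mathcal E_k(X)\ge\min\{1,gm/k\}/3100$.*

*Proof.* Write $\mathcal T_k(\cdot)$ for the squared Frobenius distance to matrices of rank at most $k$. Set

$$M=16k,\qquad w=\lfloor m/(17k)\rfloor,\qquad J=\lfloor n/w\rfloor,\qquad\sigma^2=1-\lambda^{2w}.$$

Then $w\ge m/(34k)$, $J\ge M$, and $wJ\ge2n/3$. Also $\sigma^2\ge1-e^{-2gw}\ge\frac34\min\{1,gw\}$, which implies $J\sigma^2\ge1/2$.

*Step 1: subsample and take innovations.* For $0\le a,b<w$, let $X^{ab}$ be the submatrix with rows $a+wi$, $0\le i\le M$, and columns $b+wj$, $0\le j<J$. These submatrices occupy disjoint positions, so $\mathcal T_k(X)\ge\sum_{a,b}\mathcal T_k(X^{ab})$.

Each $X^{ab}$ is the Hankel matrix of a two-state chain $(y_t)$ with parameter $\lambda^w$. The innovations $\zeta_t=y_{t+1}-\lambda^wy_t$ are martingale differences, bounded by $2$, with constant conditional variance $\sigma^2$. Their $M\times J$ Hankel matrix $G$ is obtained by multiplying $X^{ab}$ on the left by a matrix of norm at most $2$. Hence $\mathcal T_k(X^{ab})\ge\mathcal T_k(G)/4$.

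*Step 2: bound the leading singular values of $G$.* Let $E=GG^\top-J\sigma^2I$. An off-diagonal entry $\sum_j\zeta_{i+j}\zeta_{i'+j}$ is a sum of martingale differences, with second moment $J\sigma^4$. A diagonal entry $\sum_j(\zeta_{i+j}^2-\sigma^2)$ is also such a sum, with second moment at most $J\,\mathbb E\zeta_0^4\le4J\sigma^2$. Thus

$$\mathbb E\|E\|_{\rm F}^2\le M^2J\sigma^4+4MJ\sigma^2\le9MJ^2\sigma^4.$$

The $k$ largest eigenvalues of $GG^\top$ sum to at most $kJ\sigma^2+\sqrt k\,\|E\|_{\rm F}$, while $\mathbb E\|G\|_{\rm F}^2=MJ\sigma^2$. It follows that

$$\mathbb E\,\mathcal T_k(G)\ge J\sigma^2\big(M-k-3\sqrt{kM}\big)=3kJ\sigma^2.$$

Combining the two steps,

$$\mathbb E\,\mathcal E_k(X)\ge\frac34\cdot\frac{wk}m\cdot\frac{wJ}n\,\sigma^2\ge\frac3{8\cdot34^2}\min\{1,gm/k\}.\qquad\square$$

*Proof of Theorem 5.3.* The values lie within $B=2Cr_{\max}h$ of a constant. This follows from Eq. (2) if $\rho<1$, and from the bound on $\|V\|_\infty$ if $\rho=1$. Thus $\mathcal E_k(H)\le4C^2r_{\max}^2h^2$. Theorem 5.1, with $D=2r_{\max}$ and $n\ge h$, also gives $\mathbb E\,\mathcal E_k(H)\le12C^2r_{\max}^2hm/k$. This proves the upper bound.

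For the lower bound, take the two-state chain with $\lambda=\gamma\rho$. It is $(C,\rho)$-mixing, with $g=1/h$ and $1-\gamma\lambda\le1-\lambda^2\le2/h$. Hence $H$ equals $X$ times a factor of at least $r_{\max}h/2$, and Lemma C.1 applies. □

### C.3 The sharp constant

We project onto the discrete cosine basis. Its near-optimality for highly correlated first-order Markov signals is classical (Ahmed et al., 1974).

*Proof of Theorem 5.4. Step 1: increments.* Let $R_0=R-\nu R$ and $V_0=V-\nu V$. The Bellman equation gives

$$R_0=(1-\gamma)V_0+\gamma(I-P)V_0.$$

By stationarity, $\mathbb E(q_{t+1}-q_t)^2=2\langle V_0,(I-P)V_0\rangle_\nu$. The inequality $\|a+b\|^2\ge4\langle a,b\rangle$ now proves the first bound in Eq. (11). The two summands have nonnegative inner product, so we also have $\|(I-P)V\|_\nu\le\sigma_R/\gamma$.

*Step 2: projection.* Let $\nabla$ be the $(m-1)\times m$ first-difference matrix. The path Laplacian $\nabla^\top\nabla$ has orthonormal eigenvectors $e_0,\dots,e_{m-1}$ with eigenvalues $\omega_j^2$. The vectors $u_j=\nabla e_j/\omega_j$, $j\ge1$, are orthonormal, and $\langle x,e_j\rangle=\langle\nabla x,u_j\rangle/\omega_j$.

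Project each column $x$ of $H$ onto the span of $e_0,\dots,e_{k-1}$. The squared error is $\sum_{j\ge k}\omega_j^{-2}\langle\nabla x,u_j\rangle^2$. Write $\nabla x=\zeta+d$, where $d$ lists the drifts $(P-I)V(s_t)$ and $\zeta$ consists of martingale differences. By Step 1,

$$\mathbb E\langle\zeta,u_j\rangle^2\le\frac{\sigma_R^2}{2\gamma(1-\gamma)},\qquad\mathbb E\|d\|_2^2\le\frac{m\sigma_R^2}{\gamma^2}.$$

Apply Minkowski's inequality, using $\omega_j\ge\omega_k$ and Bessel's inequality for the drift term. Summing over columns proves the second bound in Eq. (11). The inequality in Eq. (10) follows from convexity of $\csc^2$, by bounding the $j$th term by its integral over $[j-\frac12,j+\frac12]$.

*Step 3: sharpness.* Take the two-state chain with $\lambda=\gamma$. By the ergodic theorem, almost surely

$$\frac1nHH^\top\to\Sigma=\frac{r_{\max}^2}{(1-\gamma^2)^2}\,\Gamma,\qquad\Gamma=(\gamma^{|i-j|})_{i,j<m}.$$

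The matrix $(1-\gamma^2)\Gamma^{-1}$ is tridiagonal, with diagonal $(1,1+\gamma^2,\dots,1+\gamma^2,1)$ and off-diagonal entries $-\gamma$. It is therefore at most $\gamma\nabla^\top\nabla+(1-\gamma)I$ in the positive semidefinite order. List the eigenvalues of $\Sigma$ in decreasing order, starting from $j=0$. The $j$th is then at least

$$\frac{r_{\max}^2}{(1-\gamma^2)(\gamma\omega_j^2+1-\gamma)}.$$

By bounded convergence, $\lim_n\mathbb E\,\mathcal E_k(H)$ is $1/m$ times the sum of the eigenvalues with $j\ge k$. Multiplying by $1-\gamma$ and letting $\gamma\to1$ gives a lower limit of at least $r_{\max}^2A_{m,k}/2$. Eq. (11) gives the matching upper limit. □
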